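\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rt}{\widetilde{R}_n}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bfseries #1.} }{\hfill$\Box$\bigskip}

\begin{document}

\title{Estimating subagging by refitting:\\ one refit is worth one test point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately, and at what computational cost, the generalization error of a subagged regressor can be estimated from the learning set alone. Apart from boundedness, nothing is assumed about the algorithm or the distribution. In $k$-fold subagging no observation is left out by two predictors, so their average cannot be tested anywhere. We show that refitting replaces the missing test set. For the squared loss and fixed $k$, the minimax mean squared error of estimators which refit the algorithm $N$ times is of order $1/N+1/n$, up to a logarithmic factor in the second term.

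\bigskip

\noindent For every subagging scheme, with any number of predictors each leaving out $m$ observations, the minimax mean squared error is $1/m$ up to logarithms, and an explicit estimator attains it in polynomial time. We reach the same accuracy for majority votes over disjoint subsamples, and we deduce a rule for choosing and combining subagged predictors.
\end{abstract}

\section{Introduction and motivation}

\noindent A learning algorithm $\Phi$ turns a learning set $\D_n=(X_i,Y_i)_{1\le i\le n}$, drawn i.i.d.\ from an unknown distribution $\PP$, into a predictor $\phi$. The quality of $\phi$ is its generalization error $\Rt(\phi)$, the expected loss on a new observation conditionally on $\D_n$. If $m$ observations were kept aside, their average loss estimates $\Rt(\phi)$ with mean squared error of order $1/m$, whatever the algorithm. If none were, no estimator succeeds for all algorithms \cite{GNSW24}.

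\bigskip

\noindent Subagging \cite{BY02}, a variant of bagging \cite{BRE96a}, lies between these two situations. The algorithm is run on several subsamples, and the resulting predictors are averaged, or put to a vote, to give a predictor $\phi_n^B$. Each member leaves some observations out, but $\phi_n^B$ uses them all. The standard example is $k$-fold subagging, which averages the $k$ predictors trained during a $k$-fold cross-validation.

\bigskip

\noindent Cornec \cite{COR10} asked whether $\Rt(\phi_n^B)$ can be estimated for a general distribution of the subsamples. We study the quantitative form of this question. \textit{Can it be estimated as accurately as if the left-out observations formed a common test set? How many runs of the algorithm does this take?}

\bigskip

\noindent The cross-validation estimate used in \cite{COR10}, like those of \cite{BKL99} and \cite{BBJM20}, measures the average error of the members. By convexity it bounds $\Rt(\phi_n^B)$ from one side only. For the squared loss the gap is the variance of the members around their average, which is exactly what subagging gains. \cite{KV95} observe that this gap can be measured on additional unlabeled inputs. It cannot be measured on the training inputs, where an interpolating predictor just returns the label. Breiman's out-of-bag estimate \cite{BRE96b} tests each observation on the members which left it out. This is natural when all subsamples are used, since the ensemble is then stable \cite{SBW24,BS26}, but in $k$-fold subagging it reduces to cross-validation. \cite{MLIS20} and \cite{DPRK23} test each pair of members on the observations left out by both. There are none in $k$-fold subagging, and only about $m^2/n$ for random subsamples. \cite{BDKPT23} obtain consistent estimates for finite ensembles of penalized least squares estimators, under assumptions on the covariates. On the negative side, \cite{LB24} prove limits on the black-box evaluation of an algorithm, and \cite{NUW26} on cross-validation as an estimate of the error of the predictor trained on the whole sample.

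\bigskip

\noindent We state our \textbf{main result} for $k$-fold subagging with the squared loss and values in $[0,1]$. Let $\mathcal{M}_k(n,N)$ be the infimum, over the estimators $\widehat{R}$ which use $\Phi$ as a black box and refit it at most $N$ times, of
\[
\sup_{\Phi,\PP}\ \E\big(\widehat{R}-\Rt(\phi_n^B)\big)^2 .
\]
For every $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $N\ge1$ and all multiples $n$ of $k$,
\begin{equation}\label{main}
c_k\Big(\frac1N+\frac1n\Big)\ \le\ \mathcal{M}_k(n,N)\ \le\ C_k\Big(\frac1N+\frac{\ln^9 n}{n}\Big).
\end{equation}
Thus, until $N$ is nearly $n$, $N$ refits give the mean squared error of a fresh test set of size of order $N$, and no better. The same method gives more.

\begin{itemize}
\item For every subagging scheme whose members leave out $m$ observations, the minimax mean squared error lies between $c/m$ and $C\ln^9(2m)/m$, with absolute constants. Up to this logarithm, it depends neither on the number of members nor on the way their test sets overlap.
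\item The error of a majority vote over any number of disjoint subsamples of equal size can be estimated with mean squared error $1/n$ up to logarithms.
\item No stability, symmetry, VC-dimension or unlabeled data is needed, and no predictor is ever evaluated at one of its own training points.
\end{itemize}

\noindent The upper bounds all follow from Theorem \ref{two}: the inner product in $L_2(\PP)$ of two predictors trained on the two halves of a sample can be estimated at nearly the parametric rate, without a third part. We have not optimized the logarithm, and the bounds are informative only for very large samples.

\bigskip

\noindent Section 2 fixes the notations. Section 3 defines the estimator and proves the upper and lower bounds for regression. Sections 4 and 5 treat classification and selection. The matrix inequalities that we use are stated in the Appendices.

\section{Main notations}

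\noindent We keep the formalism of \cite{COR10}. Write $Z_i=(X_i,Y_i)$ and $z=(x,y)$. All maps are measurable and all $\sigma$-fields are countably generated. For a function $f$ of $z$ and a set $T$ of indices, let $\PP f=\int f\,d\PP$ and $\PP_Tf=|T|^{-1}\sum_{i\in T}f(Z_i)$. We use the same letter for a set of indices and for the observations that it carries. The letters $c,C$ denote positive absolute constants which may change from line to line.

A training vector is a vector $V\in\{0,1\}^n$. Its test set is $\{i:V_i=0\}$, and $\phi_V$ is the predictor returned by $\Phi$ on $(Z_i)_{V_i=1}$. A \emph{scheme} is the distribution of a random training vector, independent of $\D_n$. Randomized algorithms are covered by conditioning on their seeds.

\begin{definition}[Subagged predictor]
In regression, $Y$ and the predictors take values in $[0,1]$, $\phi_n^B=\E_V\phi_V$, and $\Rt(\phi)=\PP(y-\phi(x))^2$. In classification, the label set $\mathcal{Y}$ is finite, $\phi_n^B(x)$ is the most probable value of $\phi_V(x)$, ties being broken by a fixed order, and $\Rt(\phi)=\PP\ind\{\phi(x)\ne y\}$.
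\end{definition}

\begin{example}
Cut $\D_n$ into $k$ folds of equal size. In \emph{$k$-fold subagging}, the test set is a uniformly chosen fold. In \emph{disjoint subagging}, the training set is a uniformly chosen fold.
\end{example}

\begin{definition}[Estimator with $N$ refits]
Such an estimator receives $\D_n$, the scheme and the members $\phi_V$. It may run $\Phi$ on at most $N$ further samples, and evaluate the predictors in its possession at finitely many points. These samples and points are arbitrary, and may be chosen adaptively and at random. It has no other access to $\Phi$.
\end{definition}

\noindent A random function $f=f(\D_n,z)$ \emph{leaves out} a set $O$ if it does not depend on $(Z_i)_{i\in O}$. A refit of $f$ is the function $f(\D',\cdot)$ for another sample $\D'$. Expectations include the randomization of the estimator, and we put
\[
\Delta(N,m)=\frac1N+\frac{\ln^9(2m)}{m}.
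\]
We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_p}$ for the Schatten norm, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ for a real random variable. The operator $u\otimes v$ maps $e$ to $\langle v,e\rangle u$.

\section{Results for the refitted subagged regressor}

\subsection{Notations and definition}

\noindent Let $f$ and $g$ be random functions with values in $[-1,1]$, each leaving out a given set of at least $m$ indices. We want to estimate $\PP(fg)$. By shrinking the two sets, we may suppose that $f$ leaves out $O_f$ and $g$ leaves out $O_g$, where $O_f$ and $O_g$ are disjoint and of size $\lfloor m/2\rfloor$.

The idea is to replace some blocks of $O_f$ in the training set of $g$ by spare blocks taken from $O_g$. The product of $f$ with such a refit can be tested on a removed block. We therefore regress $g$ on its refits. The regression coefficients depend on the removed blocks, which could bias the test. To prevent this, we regress $f$ and $g$ in turn, on $1,3,7,\dots$ refits. A fitted part of one function is then tested only against a residual of the other, and this residual is spread over too many directions for the bias to matter.

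Ridge regression on sampled functions is familiar from the Nystr\"om method \cite{BAC13}. The alternating expansion of a product is in the spirit of paraproducts and of the corrections of \cite{RLTV08} and \cite{NR18}, which are computed on a further independent subsample.

\bigskip

\noindent Set
\[
q=\lceil\log_2(2m)\rceil,\qquad M=9q^3,\qquad t=\Big\lfloor\frac{m}{100q^4}\Big\rfloor .
\]
If $t<q$, our estimate is $0$. Otherwise $q\ge8$, and we let $J\ge 0$ be the largest integer such that $2^J\le\min(N,t/q)$. Note that $t\le2^q$ and $J\le q$. Fix the following pairwise disjoint sets, where $1\le j\le J$ and $1\le a\le M$:

\begin{center}
\begin{tabular}{lccc}\hline
 & blocks, of size $t$ & spare blocks, of size $t$ & one set of size $32qt$\\\hline
for $g$ & $T_j\subset O_f$ & $T_j^a\subset O_g$ & $W\subset O_g$\\
for $f$ & $U_j\subset O_g$ & $U_j^a\subset O_f$ & $W'\subset O_f$\\\hline
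\end{tabular}
\end{center}

\noindent There is enough room, since each of $O_f,O_g$ has to supply at most $42q^4t\le m/2$ indices. Draw $a_1,\dots,a_J,b_1,\dots,b_J$ independently and uniformly in $\{1,\dots,M\}$, and write $R_j=T_j^{a_j}$.

Let $0\le s\le J$. For $\omega\in\{0,1\}^s$, let $g_\omega$ be the refit of $g$ in which the observations of $T_j$ are overwritten by those of $R_j$ whenever $\omega_j=1$. Thus $g_0=g$, and all values of $s$ together require $2^J-1<N$ refits. Put
\[
\g=(g_\omega)_{\omega\in\{0,1\}^s},\qquad H=\big(I+\PP_W\,\g\g^\top\big)^{-1},\qquad r_\omega=\frac{(H\g)_\omega}{H_{\omega\omega}},\qquad g^{(s)}=r_0 .
\]
The function $g^{(s)}$ is the residual of the ridge regression, on $W$, of $g$ on the other $g_\omega$. We have $0\preceq H\preceq I$ and $H_{\omega\omega}\ge1/(H^{-1})_{\omega\omega}\ge1/2$. Hence
\begin{equation}\label{pointwise}
\sum_\omega r_\omega(z)^2\le4|\g(z)|^2\le4\cdot2^s\qquad\text{for every }z.
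\end{equation}
Let $\Omega_j$ be the set of $\omega\in\{0,1\}^s$ whose first nonzero coordinate is the $j$-th. Then $g^{(0)}=g$ and
\begin{equation}\label{pieces}
g^{(s)}=g+\sum_{j=1}^sg^{(s,j)},\qquad g^{(s,j)}=\sum_{\omega\in\Omega_j}\frac{H_{0\omega}}{H_{00}}\,g_\omega .
\end{equation}
We set $g^{(s,j)}=0$ for $j>s$. The refits which appear in $g^{(s,j)}$ do not use $T_j$, although their coefficients do. Define $f^{(s)}$ and $f^{(s,j)}$ in the same way from $U_j$, $U_j^{b_j}$ and $W'$.

\begin{definition}[Refitted estimate]\label{est}
\begin{align*}
\widehat\theta_N(f,g)=\sum_{s=1}^J\sum_{j=1}^s\Big\{&\PP_{T_j}\big[f^{(s-1)}\,(g^{(s-1,j)}-g^{(s,j)})\big]\\
&+\PP_{U_j}\big[(f^{(s-1,j)}-f^{(s,j)})\,g^{(s)}\big]\Big\}.
\end{align*}
\end{definition}

\subsection{Upper bounds}

\begin{theorem}[Two predictors without a common test set]\label{two}
Let $f$ and $g$ take values in $[-1,1]$ and each leave out at least $m$ observations. Then, for every $\PP$ and every $N\ge1$,
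\[
\E\big(\widehat\theta_N(f,g)-\PP(fg)\big)^2\le C\,\Delta(N,m).
\]
The estimate uses fewer than $N$ refits of each of $f$ and $g$.
\end{theorem}

\noindent If $t<q$ then $m<100q^5$ and the bound is trivial, so we suppose that $t\ge q$. The proof rests on three lemmas. Each of them also holds with the roles of $f$ and $g$ exchanged.

Let $\tau=(T_j,a_j)_{j\le J}$ and $\sigma=(U_j,b_j)_{j\le J}$, and let $\mathcal{C}$ denote all the other observations. These three objects are independent. The functions $g^{(s)},g^{(s,j)}$ are determined by $(\mathcal{C},\tau)$, and the functions $f^{(s)},f^{(s,j)}$ by $(\mathcal{C},\sigma)$.

We shall use the following \emph{swap symmetry}. Let $\eta\in\{0,1\}^s$, and exchange the observations of $T_j$ and $R_j$ for all $j$ with $\eta_j=1$. This preserves the distribution of the sample. Since $g$ leaves out $O_g$, its only effect on $\g$, $H$ and $(r_\omega)$ is to translate the indices by $\eta$ modulo $2$.

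We shall also use two consequences of H\"older's inequality. For a positive operator $A$ and nonnegative random variables $\xi,\zeta$,
\begin{align}
\|A\|\le\alpha,\quad \operatorname{tr}A\le2^q\alpha\quad&\Longrightarrow\quad\|A\|_{S_q}\le2\alpha,\label{h1}\\
\E\xi\le\alpha,\quad \xi\le2^q\alpha\quad&\Longrightarrow\quad\E(\zeta\xi)\le2\alpha\|\zeta\|_q .\label{h2}
\end{align}

The first lemma says that the residual $g^{(s)}$ is nearly orthogonal to every function determined by $\mathcal{C}$, even though $\mathcal{C}$ contains all the spare blocks. Define an operator on $L_2(\PP)$, a function and a number by
\[
\Sigma_s^g=\E\big[g^{(s)}\otimes g^{(s)}\mid\mathcal{C}\big],\qquad\kappa_s^g(z)=\E\big[g^{(s)}(z)^2\mid\mathcal{C}\big],
\]
\[
\Lambda_s^g=\max\Big(2^s\|\Sigma_s^g\|,\ \big(\PP(\kappa_s^g)^q\big)^{1/q}\Big).
\]

\begin{lemma}\label{spread}
For $0\le s\le J$, we have $\|\Lambda_s^g\|_q\le C$.
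\end{lemma}

\begin{proof}
Let $G=\PP\g\g^\top$, and let $\mathcal{E}$ be the event $\{I+G\preceq2H^{-1}\}$. It is invariant under the swaps. The vector $\g$ does not depend on $W$. Given $\g$, the matrices
\[
(I+G)^{-1/2}\big(I+\g(Z_i)\g(Z_i)^\top\big)(I+G)^{-1/2},\qquad i\in W,
\]
are i.i.d.\ and positive, with mean $I$ and norm at most $2^{s+1}$. By Theorem \ref{tools}(a) and $2^s\le t/q$,
\begin{equation}\label{bad}
\Pr(\mathcal{E}^c)\le2^s\exp\big(-32qt/2^{s+4}\big)\le2^qe^{-2q^2}.
\end{equation}
On $\mathcal{E}$, the Gram matrix in $L_2(\PP)$ of the functions $(H\g)_\omega$ is $HGH\preceq2H\preceq2I$. Therefore
\begin{equation}\label{bessel}
\ind_{\mathcal{E}}\sum_\omega\big(\PP(r_\omega h)\big)^2\le8\,\PP h^2\qquad\text{for all }h\in L_2(\PP).
\end{equation}

In this paragraph we condition on all the observations outside the blocks $T_j$ and $T_j^a$. Let $S\subset\{1,\dots,s\}$ and $R_S=(R_j)_{j\in S}$. The $2^{s-|S|}$ swaps which vanish on $S$ preserve the conditional distribution given $R_S$, and they carry $r_0$ to the $r_\omega$ with $\omega$ vanishing on $S$. Averaging over these swaps, (\ref{bessel}) and (\ref{pointwise}) give
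\[
\big\|\E[\ind_{\mathcal{E}}\,r_0\otimes r_0\mid R_S]\big\|\le8\cdot2^{|S|-s},\qquad\E[r_0(z)^2\mid R_S]\le4\cdot2^{|S|}.
\]
The second inequality also bounds the trace of the operator in the first. By (\ref{h1}), the $S_q$ norm of this operator is at most $16\cdot2^{|S|-s}$. Now put $\varphi(R_1,\dots,R_s)=\E[\ind_{\mathcal{E}}\,r_0\otimes r_0\mid R_1,\dots,R_s]$. Since $a_1,\dots,a_s$ are uniform,
\[
\E[\ind_{\mathcal{E}}\,r_0\otimes r_0\mid\mathcal{C}]=M^{-s}\sum_{a_1,\dots,a_s}\varphi(T_1^{a_1},\dots,T_s^{a_s}).
\]
By Lemma \ref{average} (see the Appendices) with $\alpha=16\cdot2^{-s}$, the operator norm of the left side has $q$-th moment at most $(16e\,2^{-s})^q$. The same lemma, applied to $r_0(z)^2$ with $\alpha=4$, gives $\E\kappa_s^g(z)^q\le(4e)^q$ for every $z$.

These two bounds remain true after removing the conditioning, and we integrate the second one in $z$. Finally, by (\ref{pointwise}),
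\[
\big\|\E[\ind_{\mathcal{E}^c}\,r_0\otimes r_0\mid\mathcal{C}]\big\|\le4\cdot2^s\Pr(\mathcal{E}^c\mid\mathcal{C}).
\]
By (\ref{bad}), the $L_q$ norm of the right side is at most $8\cdot2^se^{-2q}\le8\cdot2^{-s}$.
\end{proof}

\begin{lemma}\label{size}
For $1\le j\le s\le J$, we have $\E\,\PP(g^{(s,j)})^2\le4$.
\end{lemma}

\begin{proof}
Let $H_{[j]}$ be obtained from $H$ by keeping the entries $(\omega,\omega')$ whose first $j$ coordinates agree, and setting the others to $0$. It is block diagonal and its blocks are principal submatrices of $H$, so $0\preceq H_{[j]}\preceq I$. Hence $Q=H_{[j-1]}-H_{[j]}$ has norm at most $1$. We have $g^{(s,j)}=(Q\g)_0/H_{00}$. By the swap symmetry, all the coordinates of $Q\g(z)$ have the same distribution. Thus $\E\,g^{(s,j)}(z)^2\le4\cdot2^{-s}\,\E|Q\g(z)|^2\le4$ for every $z$.
\end{proof}

\noindent The third lemma shows that $T_j$ may serve as a test set, in spite of its use in the coefficients.

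\begin{lemma}\label{reuse}
For $0\le s\le J$ and $1\le j\le s'\le\min(s+1,J)$,
\[
\E\Big((\PP_{T_j}-\PP)\big(f^{(s)}g^{(s',j)}\big)\Big)^2\le C\,\frac qt .
\]
\end{lemma}

\begin{proof}
Write (\ref{pieces}) at level $s'$ as $g^{(s',j)}=\beta^\top\g_j$, where $\g_j=(g_\omega)_{\omega\in\Omega_j}$. We have $|\beta|\le2$, and $\g_j$ has $2^{s'-j}\le2^s$ coordinates. Let $G_j=\PP\g_j\g_j^\top$ and
\[
v=(I+G_j)^{-1/2}\g_j,\qquad\gamma=(I+G_j)^{1/2}\beta .
\]
Then $g^{(s',j)}=\langle v,\gamma\rangle$, $|v(z)|^2\le2^s$ and $\PP vv^\top\preceq I$. Moreover $|\gamma|^2=|\beta|^2+\PP(g^{(s',j)})^2$, so that, using Lemma \ref{size},
\begin{equation}\label{gamma}
\E|\gamma|^2\le8,\qquad|\gamma|^2\le8\cdot2^q .
\end{equation}
Let $\mathcal{H}$ be the space of square integrable functions of $\sigma$. Given $\mathcal{C}$, let $\rho(z)\in\mathcal{H}$ be the function $\sigma\mapsto f^{(s)}(z)$. Then $|\rho(z)|^2=\kappa_s^f(z)$. Also $\|\PP(\rho\otimes\rho)\|=\|\Sigma_s^f\|$, because these two operators are $FF^*$ and $F^*F$, where $F$ is the integral operator with kernel $f^{(s)}$. Put
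\[
\Xi=(\PP_{T_j}-\PP)(\rho\otimes v).
\]
Both $\Xi$ and $\gamma$ are determined by $(\mathcal{C},\tau)$, and the quantity which is squared in the lemma is the value at $\sigma$ of $\Xi\gamma\in\mathcal{H}$. Since $\sigma$ is independent of $(\mathcal{C},\tau)$, its second moment equals $\E|\Xi\gamma|^2$. By (\ref{gamma}) and (\ref{h2}),
\begin{equation}\label{holder}
\E|\Xi\gamma|^2\le\E\big(\|\Xi\|^2|\gamma|^2\big)\le16\big(\E\|\Xi\|^{2q}\big)^{1/q}.
\end{equation}

To bound $\Xi$, condition on $\mathcal{C}$, on $a_1,\dots,a_J$ and on the blocks $T_i$ with $i\ne j$, and write $\E'$ for the conditional expectation. The functions $\rho$ and $v$ and the number $\Lambda=\Lambda_s^f$ are now fixed. The operator $\Xi$ is the centered mean of $t$ independent copies of $A=\rho(Z)\otimes v(Z)$, with $Z\sim\PP$. We have
\[
\|\E'AA^*\|=\big\|\PP\big(|v|^2\rho\otimes\rho\big)\big\|\le2^s\|\Sigma_s^f\|\le\Lambda,
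\]
\[
\|\E'A^*A\|=\sup_{|e|=1}\PP\big(\kappa_s^f\,\langle v,e\rangle^2\big)\le2\Lambda,
\]
where the last step is (\ref{h2}) under $\PP$, with $\alpha=1$. Both operators have trace at most $2^s\Lambda$, so their $S_q$ norms are at most $4\Lambda$ by (\ref{h1}). Since $A$ has rank at most one, $\E'\|A\|_{S_{2q}}^{2q}\le(2^s\Lambda)^q$. Centering $A$ decreases the two operators and at most doubles $(\E'\|A\|_{S_{2q}}^{2q})^{1/2q}$. Theorem \ref{tools}(c) with $p=2q$ now gives
\[
\big(\E'\|\Xi\|^{2q}\big)^{1/2q}\le\frac Ct\Big(\sqrt{qt\Lambda}+q\,t^{1/2q}\sqrt{2^s\Lambda}\Big)\le C\sqrt{\frac{q\Lambda}{t}},
\]
because $t\le2^q$ and $2^s\le t/q$. Hence $(\E\|\Xi\|^{2q})^{1/q}\le C(q/t)\|\Lambda_s^f\|_q$. We conclude by Lemma \ref{spread} and (\ref{holder}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
By telescoping,
\[
fg=f^{(J)}g^{(J)}+\sum_{s=1}^J\Big\{f^{(s-1)}\big(g^{(s-1)}-g^{(s)}\big)+\big(f^{(s-1)}-f^{(s)}\big)g^{(s)}\Big\}.
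\]
Expand the differences by (\ref{pieces}), integrate against $\PP$, and compare with Definition \ref{est}. We find that
\[
\widehat\theta_N(f,g)-\PP(fg)+\PP\big(f^{(J)}g^{(J)}\big)
\]
is a signed sum of at most $4J^2$ terms, each covered by Lemma \ref{reuse} or by its version with $f$ and $g$ exchanged. Its second moment is therefore at most $CJ^4q/t\le Cq^9/m$.

For the last term, integrate first over $\tau$ and then over $\sigma$. By the Cauchy--Schwarz inequality and Lemma \ref{spread},
\[
\E\big(\PP(f^{(J)}g^{(J)})\big)^2\le\E\big(\|\Sigma_J^g\|\,\PP\kappa_J^f\big)\le2^{-J}\,\E\big(\Lambda_J^g\Lambda_J^f\big)\le C\,2^{-J}.
\]
The theorem follows, since $2^{-J}\le2\max(1/N,q/t)$.
\end{proof}

\begin{theorem}[Subagged regressor, any scheme]\label{regression}
Suppose that every test set of the scheme has at least $m$ elements. Put $e_V(z)=y-\phi_V(x)$ and
\[
\widehat{R}_N=\E_{V,V'}\,\widehat\theta_N(e_V,e_{V'}),
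\]
where $V,V'$ are independent training vectors. Then, for every $\Phi$ and $\PP$,
\[
\E\big(\widehat{R}_N-\Rt(\phi_n^B)\big)^2\le C\,\Delta(N,m).
\]
If the scheme has $k$ training vectors, $\widehat{R}_N$ uses at most $2k^2N$ refits. For any scheme, the bound still holds when $\E_{V,V'}$ is replaced by the mean over $N$ independent pairs, which takes at most $2N^2$ runs of $\Phi$.
\end{theorem}

\begin{proof}
We have $\Rt(\phi_n^B)=\PP(\E_Ve_V)^2=\E_{V,V'}\PP(e_Ve_{V'})$. Apply Theorem \ref{two} to each pair, and then Jensen's inequality. The mean of $\PP(e_Ve_{V'})$ over $N$ independent pairs differs from $\Rt(\phi_n^B)$ by at most $1/N$ in mean square, which gives the last claim.
\end{proof}

\begin{remark}
With $N=m$, the sampled estimate has mean squared error at most $C\ln^9(2m)/m$. It needs polynomially many runs of $\Phi$, evaluations and arithmetic operations.
\end{remark}

\subsection{Lower bounds}

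\noindent We now show that both terms of $\Delta(N,m)$ are needed, apart from the logarithm. The input space is $[0,1]$, or any space Borel isomorphic to it. The first proof hides the behavior of the algorithm at points which the estimator cannot guess, a device also used for black-box tests in \cite{LB24}.

\begin{theorem}[Necessary number of refits]\label{refits}
Consider $k$-fold subagging with $k\ge2$. For every estimator $\widehat{R}$ with $N\ge0$ refits, and however large $n$ is,
\[
\sup_{\Phi,\PP}\ \E\big(\widehat{R}-\Rt(\phi_n^B)\big)^2\ge\frac1{64k^4(N+k)} .
\]
This holds even if the supremum is restricted to symmetric algorithms.
\end{theorem}

\begin{proof}
We draw $(\Phi,\PP)$ at random. Let $\ell=4(N+k)$, and let $\mathcal{X}_0$ consist of $\nu$ independent uniform points of $[0,1]$. Under $\PP$, $X$ is uniform on $\mathcal{X}_0$ and $Y=0$. Give each subset $S$ of $\mathcal{X}_0$ an independent uniform color $h(S)\in\{1,\dots,\ell\}$. Let $u_1,\dots,u_\ell$ be functions on $\mathcal{X}_0$ whose values are independent fair bits. On a sample whose set of inputs is $S\subset\mathcal{X}_0$, the algorithm returns the predictor equal to $u_{h(S)}$ on $\mathcal{X}_0\setminus S$ and to $0$ elsewhere. On any other sample it returns $0$.

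Let $S_1,\dots,S_k$ be the input sets of the $k$ members. As $\nu\to\infty$, the $X_i$ are distinct with probability tending to $1$, and we condition on this event. By the law of large numbers, $\Rt(\phi_n^B)-R_\infty\to0$ in mean square, where
\[
R_\infty=\frac14+\frac1{4k^2}\,\#\{(j,j'):h(S_j)=h(S_{j'})\}.
\]
It is thus enough to bound from below the error in estimating $R_\infty$.

Almost surely, the estimator never names a point of $\mathcal{X}_0$ outside the sample. Indeed, until it does, all that it sees is independent of the positions of these points. So only refits on subsets of $\{X_1,\dots,X_n\}$ are informative. Call \emph{auxiliary} the sets $S_3,\dots,S_k$ and the refitted subsets other than $S_1,S_2$. For each auxiliary set, we reveal its color $l$ and the values $u_l(X_1),\dots,u_l(X_n)$. Let $\Gamma$ be the set of revealed colors, so that $|\Gamma|\le N+k$. Let the \emph{record} consist of the sample, the seed of the estimator, this revealed information, and the values of the first two members on their respective test folds. The record determines $\widehat{R}$.

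Let $E$ be the event that neither $h(S_1)$ nor $h(S_2)$ lies in $\Gamma$. The color of a new auxiliary set is uniform given the past and given $h(S_1),h(S_2)$. Hence $\Pr(E)\ge1-2(N+k)/\ell=1/2$.

Fix a record and two colors $l_1,l_2\notin\Gamma$. Given the sample and the seed, the event that this record occurs with $h(S_1)=l_1$ and $h(S_2)=l_2$ prescribes the colors of a fixed list of sets, together with $n|\Gamma|+2n/k$ distinct bits. The count is the same when $l_1=l_2$, because the two test folds are disjoint. The probability of this event therefore does not depend on $(l_1,l_2)$. So, given the record and $E$, the equality $h(S_1)=h(S_2)$ has probability $\pi=1/(\ell-|\Gamma|)$, which lies in $[1/\ell,1/2]$.

On $E$, $R_\infty$ is a function of the record plus $\ind\{h(S_1)=h(S_2)\}/(2k^2)$. Its conditional variance is $\pi(1-\pi)/(4k^4)\ge1/(8k^4\ell)$. Hence $\E(\widehat{R}-R_\infty)^2\ge1/(16k^4\ell)$, and we let $\nu\to\infty$.
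\end{proof}

\begin{remark}
By Chebyshev's inequality, Theorem \ref{regression} gives
\[
\Pr\big(|\widehat{R}_N-\Rt(\phi_n^B)|\ge\varepsilon\big)\le C\Delta(N,m)/\varepsilon^2 .
\]
In the last proof, for large $\nu$, every estimator errs by at least $1/(5k^2)$ with probability at least $1/(9(N+k))$. So two-sided bounds which are exponentially small in $n$, like the one-sided bounds of \cite{COR10}, would require exponentially many refits.
\end{remark}

\begin{theorem}[Necessary number of left-out observations]\label{stat}
Let $1\le m<n$. There is a symmetric algorithm $\Phi$ such that, for every scheme whose test sets have $m$ elements and every estimator $\widehat{R}$, even one which knows $\Phi$,
\[
\sup_{\PP}\ \E\big(\widehat{R}-\Rt(\phi_n^B)\big)^2\ge\frac cm .
\]
\end{theorem}

\begin{proof}
Take inputs $x=(x_a)_{a\ge1}\in\{-1,1\}^{\mathbb{N}}$, $Y=0$ and $h=4\sqrt m$. Draw independent fair signs $\vartheta_a$. Under $\PP$, the coordinates are independent, and $x_a$ has mass function proportional to $e^{\vartheta_ax_a/h}$. The algorithm finds the first coordinate $a$ whose sum over the training set lies in $[-h,h]$, and predicts $(1+x_a)/2$. It predicts $0$ on the null event where there is no such coordinate. Thus $\phi_n^B(x)=\sum_aw_a(1+x_a)/2$, where $w_a$ is the probability, under the scheme, that $a$ is chosen. Let $a^\star$ be the first coordinate whose sum over all of $\D_n$ lies in $[-h,h]$.

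We first show that $\E w_{a^\star}\ge c$. Fix a training vector and a coordinate. Let $S$ and $S'$ be the sums of this coordinate over $\D_n$ and over the training set, and let $E=\{|S|\le h\}$ and $E'=\{|S'|\le h\}$. Let $\Pr_0$ be the distribution of $n$ fair signs, and $\lambda=\min(1,h/\sqrt n)$. For $u\ge1$, a sum of $r$ fair signs lies in $[-u,u]$ with probability of order $\min(1,u/\sqrt r)$. Hence
\[
\textstyle\Pr_0(E\cap E')\ge\Pr_0(|S'|\le h/2)\,\Pr_0(|S-S'|\le h/2)\ge c\lambda,
\]
and $\Pr_0(E)+\Pr_0(E')\le C\lambda$. For $E'$ we use that either $n-m\ge n/2$ or $\lambda=1$. Under the prior, the $n$ values of the coordinate have density $d_0\cosh(S/h)$ with respect to $\Pr_0$, where $d_0=\cosh(1/h)^{-n}$. This density is at least $d_0$, and it is at most $Cd_0$ on $E$. Its mean given the training values is $d_0\cosh(S'/h)\cosh(1/h)^m$, which is at most $Cd_0$ on $E'$. It follows that $\Pr(E\cap E')\ge c\Pr(E\cup E')$. The coordinates are i.i.d.\ under the prior, so with probability at least $c$ the first one which satisfies $E$ or $E'$ satisfies both. The member then chooses $a^\star$. Averaging over the training vector proves the claim.

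Given $\D_n$ and the signs $\vartheta_a$ with $a\ne a^\star$, the odds of $\vartheta_{a^\star}=1$ lie in $[e^{-2},e^2]$. Changing $\vartheta_{a^\star}$ from $-1$ to $1$ raises the probability of $x_{a^\star}=1$ by $\tanh(1/h)$, and so raises $\Rt(\phi_n^B)$ by at least $w_{a^\star}^2\tanh(1/h)$. The expected posterior variance of $\Rt(\phi_n^B)$ is therefore at least $c\,\E w_{a^\star}^4/h^2\ge c/m$.
\end{proof}

\noindent Theorems \ref{regression}, \ref{refits} and \ref{stat}, with $m=n/k$, prove (\ref{main}). For the upper bound we use $\widehat{R}_{\lfloor N/2k^2\rfloor}$ if $N\ge2k^2$, and the estimate $0$ otherwise.

\section{Results for the refitted subagged classification}

\noindent The loss of a vote is not quadratic in the members. Theorem \ref{two} still applies when the members form two groups, each of which has a test set of its own.

\begin{definition}[Split scheme]
A scheme is \emph{$m$-split} if there are two sets of at least $m$ indices such that every test set contains one of them.
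\end{definition}

\noindent Disjoint subagging with $k\ge2$ folds is $(n/3)$-split: take the union of $\lfloor k/2\rfloor$ folds, and its complement.

\begin{theorem}[Majority vote]\label{vote}
Consider an $m$-split scheme with $k$ equally likely training vectors, and let $d=\lceil\log_2(2k+2)\rceil$. For every $N\ge1$ there is an estimator $\widehat{R}$ with at most $kN$ refits such that, for every $\Phi$ and $\PP$,
\[
\E\big(\widehat{R}-\Rt(\phi_n^B)\big)^2\le C\,d^{\,2(|\mathcal{Y}|-1)}\,\Delta(N,m).
\]
In particular, for binary labels and disjoint subagging, a mean squared error of $C\ln^{11}(2n)/n$ is attained for every $k$.
\end{theorem}

\begin{proof}
Divide the members into two groups, according to which of the two sets they leave out. The vote is correct at $z=(x,y)$ if and only if $y$ beats each other label $y'$. Let $\delta_1,\delta_2\in[-k,k]$ be the leads of $y$ over $y'$ in the two groups. Then $y$ beats $y'$ if and only if $\delta_1+\delta_2\ge\epsilon$, where $\epsilon\in\{0,1\}$ is given by the order used for ties. This reads $u>v$, with
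\[
u=\delta_1+k+1,\qquad v=k+\epsilon-\delta_2 .
\]
Both are integers in $[0,2^d)$. Write $u_1,\dots,u_d$ and $v_1,\dots,v_d$ for their binary digits, the most significant first. If $\chi$ assigns independent fair signs to the binary words, then
\[
\ind\{u>v\}=\sum_{i=1}^d\E_\chi\Big[u_i\,\chi(u_1\dots u_{i-1})\cdot(1-v_i)\,\chi(v_1\dots v_{i-1})\Big].
\]
Multiply these identities over the $|\mathcal{Y}|-1$ labels other than $y$, taken in their fixed order, with independent copies of $\chi$. We obtain
\[
1-\Rt(\phi_n^B)=\sum_{\mathbf{i}}\E_\chi\,\PP\big(f_{\mathbf{i},\chi}\,g_{\mathbf{i},\chi}\big).
\]
The sum has $d^{|\mathcal{Y}|-1}$ terms. The functions $f_{\mathbf{i},\chi}$ and $g_{\mathbf{i},\chi}$ take values in $[-1,1]$, and they depend on $\D_n$ only through the first and the second group respectively. Estimate each term by $\widehat\theta_N$, and apply Theorem \ref{two} and Minkowski's inequality. If the same blocks and the same $a_j,b_j$ are used for all the terms, each member is refitted fewer than $N$ times.
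\end{proof}

\begin{remark}
For an arbitrary scheme, let $\psi_V=\ind\{\phi_V(x)\ne y\}$. The vote errs only if $\E_V\psi_V\ge1/2$, whence the second-order bound $\Rt(\phi_n^B)\le4\E_{V,V'}\PP(\psi_V\psi_{V'})$ of \cite{MLIS20}. They estimate its right side on the intersections of the test sets. Theorem \ref{two} estimates it with mean squared error $C\Delta(N,m)$ even when these intersections are empty.
\end{remark}

\section{Results for the subagged predictor selection}

\noindent Since our estimates are two-sided, they can be used to compare predictors. Let $\phi^1,\dots,\phi^K$ be subagged regressors built on the same learning set, from any algorithms and any schemes whose test sets have at least $m$ elements. They may correspond to several subsample sizes, or be the individual members of one ensemble. For $w$ in the simplex, let $\phi_w=\sum_iw_i\phi^i$.

\begin{theorem}[Selection and weighting]
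For every $N\ge1$, there are weights $\widehat{w}$, computed from $\D_n$ by refitting, such that for every $\PP$
\[
\E\Big(\Rt(\phi_{\widehat{w}})-\min_w\Rt(\phi_w)\Big)\le CK\sqrt{\Delta(N,m)} .
\]
\end{theorem}

\begin{proof}
We have $\Rt(\phi_w)=w^\top\Theta w$, where $\Theta_{ij}=\PP\big((y-\phi^i)(y-\phi^j)\big)$. As in Theorem \ref{regression}, with $V$ and $V'$ drawn from the schemes of $\phi^i$ and $\phi^j$, we get estimates $\widehat\Theta_{ij}$ with mean squared error at most $C\Delta(N,m)$. Let $\widehat{w}$ minimize $w^\top\widehat\Theta w$. The excess error is at most $2\max_{i,j}|\widehat\Theta_{ij}-\Theta_{ij}|$, and the second moment of this maximum is at most $CK^2\Delta(N,m)$.
\end{proof}

\noindent In summary, the squared error of a subagged regressor can be estimated almost as well as if all its members had left out the same observations, and for $k$-fold subagging the price is a number of refits proportional to the size of the test set that they replace. Two questions remain. Is any logarithm needed in (\ref{main})? And does Theorem \ref{vote} extend, with the same rate, to schemes which are not split, such as the vote of $k$-fold subagging with $k\ge3$?

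\section{Appendices}

\noindent We use three known inequalities. In (b) and (c), the $A_i$ are random operators between separable Hilbert spaces. The statements for matrices extend to this case by finite-rank approximation.

\begin{theorem}\label{tools}\hfill
\begin{enumerate}
\item[(a)] \textup{(Matrix Chernoff inequality \cite{TRO12}.)} If $A_1,\dots,A_w$ are i.i.d.\ positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$, then
\[
\Pr\Big(\lambda_{\min}\Big(\frac1w\sum_iA_i\Big)\le\frac12\Big)\le d\,e^{-w/(8b)} .
\]
\item[(b)] \textup{(\cite{RX16}.)} If $A_1,\dots,A_M$ are i.i.d.\ and centered, and $q\ge2$, then
\[
\Big(\E\Big\|\frac1M\sum_iA_i\Big\|_{S_q}^q\Big)^{1/q}\le\sqrt{\frac qM}\,\big(\E\|A_1\|_{S_q}^q\big)^{1/q}.
\]
\item[(c)] \textup{(Noncommutative Rosenthal inequality \cite{JZ13}; see also \cite{MJCFT14}.)} If $A_1,\dots,A_t$ are independent copies of a centered $A$, and $p\ge2$, then
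\[
\Big(\E\Big\|\sum_iA_i\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt{pt}\,\Big(\|\E AA^*\|_{S_{p/2}}+\|\E A^*A\|_{S_{p/2}}\Big)^{1/2}+Cp\,\big(t\,\E\|A\|_{S_p}^p\big)^{1/p}.
\]
\end{enumerate}
\end{theorem}

\noindent The next lemma explains why a polylogarithmic number of spare blocks is enough for almost $m$ refits. Its proof uses Hoeffding's decomposition \cite{HOE48}.

\begin{lemma}\label{average}
Let $q\ge2$, $s\le q$ and $M=9q^3$. Let $R_1,\dots,R_s$ be independent, and let $R_j^1,\dots,R_j^M$ be copies of $R_j$, all independent. Let $\varphi(R_1,\dots,R_s)$ be real or operator valued, and suppose that, almost surely,
\[
\big\|\E[\varphi\mid R_S]\big\|_{S_q}\le\alpha\,2^{|S|}\qquad\text{for all }S\subset\{1,\dots,s\}.
\]
Then $\bar\varphi=M^{-s}\sum_{a_1,\dots,a_s}\varphi(R_1^{a_1},\dots,R_s^{a_s})$ satisfies $(\E\|\bar\varphi\|_{S_q}^q)^{1/q}\le e\alpha$.
\end{lemma}

\begin{proof}
Write $\varphi=\sum_S\varphi_S$, where $\varphi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\E[\varphi\mid R_{S'}]$. The component $\varphi_S$ depends only on $R_S$, is centered in each of its variables, and has norm at most $\alpha3^{|S|}$. Let $\bar\varphi_S$ be its average over the copies, and pick $j\in S$. Given the copies of the other variables, $\bar\varphi_S$ is the mean of $M$ i.i.d.\ centered terms, indexed by $a_j$. Apply Theorem \ref{tools}(b) conditionally, integrate the $q$-th powers, and repeat with the other elements of $S$. This gives
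\[
\big(\E\|\bar\varphi_S\|_{S_q}^q\big)^{1/q}\le\alpha\big(3\sqrt{q/M}\big)^{|S|}=\alpha\,q^{-|S|}.
\]
The sum over $S$ is $\alpha(1+1/q)^s\le e\alpha$.
\end{proof}

\end{document}
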